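\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\renewcommand{\baselinestretch}{1.15}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof#1.}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\title{{\sc Optimal Similarity Measures for Continuous-time Kernel Prediction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study kernel predictors that forecast the next segment of a continuous-time
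process by averaging the successors of earlier segments. Their rates are usually
derived for a prescribed measure of similarity. We ask what the best possible
measure achieves when the $n$ segments are adjacent pieces of one trajectory.
We answer this for a class of stationary Gaussian processes of smoothness $s$,
which contains every Mat\'ern process with $s+1/2$ not an integer. The standard
deviation of the $k$-th predictive factor of a segment is
$\exp\{-(1+o(1))\pi\sqrt{(2s+1)k}\}$. The wavelet-kernel weights of Antoniadis,
Paparoditis \& Sapatinas give at best a logarithmic rate. The smallest root
mean-square error over all seminorms, kernels and bandwidths is
$\exp\{-(1+o(1))(6\pi^2(2s+1)\log n)^{1/3}\}$. Over all nonnegative kernels of two
curves it is $\exp\{-(1+o(1))\pi(2(2s+1)\log n)^{1/2}\}$. We exhibit kernels that
attain both rates. Within the Mat\'ern family, some kernel predictor converges at
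a polynomial rate if and only if $s+1/2$ is an integer.

\bigskip
{\em Some key words:} {\sc Continuous-Time Prediction; Curse of Dimensionality;
Functional Kernel Regression; Hankel Operators; Mat\'ern Processes; Predictive
Factors; Semi-Metrics; Wavelets}
\end{abstract}

\section{{\sc INTRODUCTION}}

A common way of forecasting a process $X=(X(t);\,t\in\RR)$ over a whole
time-interval is to cut its trajectory into segments of equal length,
\begin{equation}\label{eq:seg}
Z_i(t)=X(t+i-1),\qquad t\in[0,1],\quad i=1,2,\ldots,
\end{equation}
and to treat these as a time series of curves. Antoniadis, Paparoditis \&
Sapatinas (2005) estimate $\EE(Z_{n+1}\mid Z_n)$ by a weighted average of the
$Z_{i+1}$. The weight is large when $Z_i$ is close to $Z_n$ in a distance built
from wavelet coefficients. They point out that their rate deteriorates as the
segments are sampled more finely. They also argue that the information useful for
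prediction may lie in very few coefficients. Together, these remarks raise a
question. If the measure of similarity can be chosen freely, with full knowledge
of the process, does the curse of dimensionality disappear?

In the literature on functional kernel regression the distance is given, and rates
are expressed through its small ball probabilities (see, e.g., Masry, 2005;
Ferraty \& Vieu, 2006; Hong \& Linton, 2020). The lower bounds of Mas (2012) and
Meister (2016) are slower than every power of $n$. They too concern a given
metric, and the worst regression function that is smooth in that metric. They do
not say what happens for one specific process once the similarity has been adapted
to it, which is the usual remedy (see Ferraty \& Vieu, 2006; Zhao \& Giannakis,
2016). Nor do they use the main feature of (\ref{eq:seg}), that the response curve
begins where the covariate curve ends.

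We determine the best rate for Gaussian processes of Mat\'ern type, including the
constant in its exponent. We first show that adjacency makes the regression almost
finite-dimensional: an accuracy $\eps$ requires about $\log^2(1/\eps)$ linear
features of $Z_n$. We then obtain three different rates. The wavelet distance
gives an error no smaller than a power of $1/\log n$. The best seminorm gives
$\exp\{-c(\log n)^{1/3}\}$. The best kernel of two curves, which need not depend
only on their difference, gives $\exp\{-c'(\log n)^{1/2}\}$. The last two lower
bounds hold for each fixed process, for the dependent segments of a single record,
and for kernels that are merely measurable. To our knowledge, the optimal rate
over all similarity measures has not been found before in a model of this kind.

Some ingredients have close precedents. Root-exponential decay of the eigenvalues
of positive Hankel operators goes back to Widom (1966). It is the phenomenon behind
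rational approximation of powers (Newman, 1964; Stahl, 2003) and Markovian
approximation of fractional kernels (Bayer \& Breneis, 2023). Our
Lemma~\ref{lem:hankel} is a result of Widom's type, proved here for completeness.
Removing the bias of a kernel average by moving its centre, or by letting the
metric depend on the point, was proposed in finite dimensions by Mammen \& Marron
(1997) and by Noh, Sugiyama, Kim, Park \& Lee (2017). The radius $\sqrt{2\log n}$
behind our last rate is familiar from Gaussian samples (Goodman, 1988) and from
importance sampling (Chatterjee \& Diaconis, 2018).

Section~2 introduces the predictors and the predictive factors. Section~3 gives
the size of these factors, and Section~4 the three rates. Section~5 applies the
results to Mat\'ern processes, and Section~6 concludes. The assumptions and all
proofs are in the Appendix.

\section{{\sc PRELIMINARIES AND NOTATIONS}}

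\subsection{Generalities}

Throughout, $X$ is a centred stationary Gaussian process with continuous paths and
covariance
$$R(t)=\frac1{2\pi}\int_\RR e^{i\omega t}f(\omega)\,d\omega .$$
The spectral density $f$ decays like $|\omega|^{-2\alpha}$, where $\alpha=s+1/2$
and $s>0$ is the smoothness of the paths. We write $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. As in
Antoniadis, Paparoditis \& Sapatinas (2005), the target is
$m(Z_n)=\EE(Z_{n+1}\mid Z_n)$.

A {\em kernel} is any Borel function $K:C[0,1]\times C[0,1]\to[0,\infty)$. A kernel
and a number $r>0$ define the predictor
\begin{equation}\label{eq:pred}
\widehat Z=\sum_{i=1}^{n-1}w_iZ_{i+1},\qquad
w_i=\frac{K(Z_i,Z_n)}{r+\sum_{j=1}^{n-1}K(Z_j,Z_n)},
\end{equation}
whose risk is
$$\cR_n(K,r)=\big\{\EE\|\widehat Z-m(Z_n)\|^2\big\}^{1/2}.$$
The original choice is $r=1/n$. Our lower bounds are uniform in $r$. By dominated
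convergence they also hold for $r=0$, with $0/0=0$.

We call $K$ a {\em difference kernel} if $K(x,z)=K_0(x-z)$. This covers every
univariate kernel applied to every seminorm with every bandwidth. The seminorm may
use derivatives, principal components, wavelet coefficients or values on a grid.
Both $K$ and $r$ may depend on $n$ and on the law of $X$.

\subsection{Predictive factors}

The Gaussian curve $m(Z_1)$ has a Karhunen--Lo\`eve expansion
\begin{equation}\label{eq:kl}
m(Z_1)=\sum_{k\ge1}\sigma_k\,\xi_k(Z_1)\,e_k,\qquad \sigma_1\ge\sigma_2\ge\cdots .
\end{equation}
Here the $e_k$ are orthonormal in $L^2[0,1]$. The $\xi_k$ are linear functionals,
defined on a Borel linear subspace of full measure, and the $\xi_k(Z_1)$ are
independent standard normal variables. They are the predictive factors of Kargin
\& Onatski (2008). By the Eckart--Young theorem, the smallest mean-square error
with which $m(Z_1)$ can be recovered from $k$ linear features of $Z_1$ is
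$\sum_{j>k}\sigma_j^2$.

\subsection{The wavelet distance}

Take a compactly supported orthonormal wavelet basis, periodized on $[0,1]$, and a
coarsest level $j_0\ge0$. Let $d_j(x)$ be the Euclidean norm of the wavelet
coefficients of $x$ at level $j$. For $j_0<J\le\infty$ and $h>0$, the distance and
the Gaussian kernel of Antoniadis, Paparoditis \& Sapatinas (2005) are, in this
basis,
\begin{equation}\label{eq:wk}
D_J(x)=\sum_{j_0\le j<J}2^{-j}d_j(x),\qquad
K_{J,h}(x,z)=\exp\{-D_J(x-z)^2/(2h^2)\}.
\end{equation}
Everything below remains true if the Euclidean norm of the scaling coefficients at
level $j_0$ is added to $D_J$.

\section{{\sc The Predictive Factors of Adjacent Segments}}

The covariance between $Z_1(1-u)$ and $Z_2(t)$ is $R(t+u)$. This function is
analytic except at $t=u=0$, where the two segments meet. The following theorem
shows that this one point governs the decay in (\ref{eq:kl}).

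\begin{theorem}\label{th:spec}
Under Assumptions (A1)--(A4) of the Appendix, as $k\to\infty$,
$$\sigma_k=\exp\Big\{-(1+o(1))\,\pi\sqrt{(2s+1)k}\Big\}.$$
\end{theorem}

\begin{remark}{\rm
The least number of linear features of $Z_n$ that determine $m(Z_n)$ up to root
mean-square error $\eps$ is therefore asymptotic to
$\log^2(1/\eps)/\{\pi^2(2s+1)\}$. Recovering $Z_n$ itself takes a number of
features that is polynomial in $1/\eps$.}
\end{remark}

\section{{\sc Optimal Kernel Prediction}}

\subsection{Wavelet-kernel weights}

The distance (\ref{eq:wk}) treats all locations in a segment alike, and it does not
profit from Theorem~\ref{th:spec}.

\begin{theorem}\label{th:wav}
Under Assumptions (A1)--(A4), there is a constant $C$ such that, for large $n$,
$$\inf_{J,\,h}\cR_n(K_{J,h},1/n)\ge(\log n)^{-C}.$$
\end{theorem}

\subsection{The best difference kernel}

Consider instead the kernel
\begin{equation}\label{eq:opt}
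K^*_h(x,z)=\exp\Big\{-\frac1{2h^2}\sum_{k\ge1}\sigma_k\,\xi_k(x-z)^2\Big\},
\end{equation}
set equal to zero where the $\xi_k$ are undefined. Note that the coefficients are
$\sigma_k$. The distance $\|m(x)-m(z)\|$ between the two forecasts would give
$\sigma_k^2$.

\begin{theorem}\label{th:diff}
Under Assumptions (A1)--(A4), as $n\to\infty$,
$$\inf_{K,\,r}\cR_n(K,r)=
\exp\Big\{-(1+o(1))\big(6\pi^2(2s+1)\log n\big)^{1/3}\Big\},$$
where the infimum is over all difference kernels and all $r>0$. The rate is attained
by $K_h^*$, with $r=1/n$ and a suitable $h=h_n$.
\end{theorem}

\begin{remark}{\rm
The mechanism is regression to the mean. The segments selected by a difference
kernel lie, on average, closer to zero than $Z_n$ does. Along the factor $\xi_k$,
the relative shrinkage equals the variance of $\xi_k$ among the selected segments.
An error $\eps$ thus requires each factor with $\sigma_k>\eps$ to be matched to
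within $(\eps/\sigma_k)^{1/2}$. The record contains such matches only if, to first
order, $\frac12\sum_k\log_+(\sigma_k/\eps)\le\log n$.}
\end{remark}

\subsection{The best kernel}

A kernel of two curves can undo this shrinkage. Let
$\xi(x)=(\xi_1(x),\ldots,\xi_k(x))$, and put
\begin{equation}\label{eq:slab}
K_k^{**}(x,z)=e^{T(x,z)-1}\,\one\{|T(x,z)|\le1\},\qquad
T(x,z)=\xi(z)\cdot\{\xi(x)-\xi(z)\}.
\end{equation}
This kernel asks a past segment to resemble the present one in a single direction,
which depends on the present one.

\begin{theorem}\label{th:all}
Under Assumptions (A1)--(A4), as $n\to\infty$,
$$\inf_{K,\,r}\cR_n(K,r)=
\exp\Big\{-(1+o(1))\,\pi\big(2(2s+1)\log n\big)^{1/2}\Big\},$$
where the infimum is over all kernels and all $r>0$. The rate is attained by
$K_k^{**}$, with $r=1/n$ and a suitable $k=k_n\sim2\log n$.
\end{theorem}

\begin{remark}{\rm
The lower bound covers all metrics, and all bandwidths that are functions of $Z_n$.
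By conditioning, our lower bounds also cover kernels fitted on an independent
record. They do not cover tuning on the same record, as in cross-validation or
nearest neighbour rules.}
\end{remark}

\section{{\sc Application to Mat\'ern Processes}}

The Mat\'ern process of smoothness $s$ has
$f(\omega)=c_0(\omega_1^2+\omega^2)^{-s-1/2}$, with $c_0,\omega_1>0$. For this family
the question in the Introduction has a complete answer.

\begin{corollary}\label{cor:mat}
Let $X$ be a Mat\'ern process. If $s+1/2$ is an integer, then
$\cR_n(K^*_{h_n},1/n)=O(n^{-c})$ for some $h_n$ and some $c>0$. Otherwise
Theorems~\ref{th:spec} and \ref{th:wav}--\ref{th:all} apply, and no predictor of the
form (\ref{eq:pred}) converges at a polynomial rate.
\end{corollary}

For example, $s=1/2$ gives the Ornstein--Uhlenbeck process, which has one predictive
factor. The value $s=1/3$ gives the von K\'arm\'an model of turbulence. Its two
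optimal rates have leading terms $\exp\{-(10\pi^2\log n)^{1/3}\}$ and
$\exp\{-\pi(\frac{10}3\log n)^{1/2}\}$. These expressions exceed $n^{-1/2}$ only for
very large $n$, the first one when $\log n$ is above about $28$. They describe the
limiting behaviour and should not be used as numerical approximations for short
records.

\section{{\sc Conclusions}}

For adjacent segments of the processes studied here, a good measure of similarity
removes much of the curse of dimensionality, since the error can decrease faster
than every power of $1/\log n$. No measure removes all of it. Requiring similarity
to depend only on the difference of two curves has a further cost, which changes
the power of $\log n$ in the exponent from $1/2$ to $1/3$. Our optimal kernels use
the law of $X$. We have not studied their estimation from the record, or
non-Gaussian processes.

\section*{{\sc Appendix}}

\subsubsection*{Main Assumptions}

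{\bf Assumption (A1):} $X$ is a centred stationary Gaussian process with continuous
paths, and $f(\omega)\asymp(1+\omega^2)^{-\alpha}$ on $\RR$, where
$\alpha=s+1/2>1/2$.

\medskip\noindent
{\bf Assumption (A2):} For some $\omega_0>0$, the restriction of $f$ to
$[\omega_0,\infty)$ has a continuous extension to
$\{|\omega|\ge\omega_0,\ 0\le\arg\omega\le\pi/2\}$ that is holomorphic in the
interior. In this region, $\omega^{2\alpha}f(\omega)\to c_0>0$ as $|\omega|\to\infty$.

\medskip\noindent
{\bf Assumption (A3):} The $\beta$-mixing coefficients of $(Z_i)$ satisfy
$\beta(k)\le Ce^{-ck}$ for some $C,c>0$.

\medskip\noindent
{\bf Assumption (A4):} $\alpha$ is not an integer.

\medskip
We record two consequences. By (A1), the Cameron--Martin space of $X$ is the Sobolev
space $H^\alpha(\RR)$, up to equivalence of norms. That of $X$ on an interval $I$ is
the space $H^\alpha(I)$ of restrictions, with the quotient norm.

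Next, write $R(t)=\pi^{-1}\mathrm{Re}\int_0^\infty e^{i\omega t}f(\omega)d\omega$. By
(A2), for $t\ge0$ we can replace the ray $[\omega_0,\infty)$ by the quarter circle
from $\omega_0$ to $i\omega_0$, followed by the imaginary axis. This gives
\begin{equation}\label{eq:lap}
R=b+R_0,\qquad R_0(t)=\int_{\omega_0}^\infty e^{-\lambda t}\varrho(\lambda)\,d\lambda,
\qquad \lim_{\lambda\to\infty}\lambda^{2\alpha}\varrho(\lambda)
=\frac{c_0\sin\pi\alpha}{\pi},
\end{equation}
with $\varrho(\lambda)=-\pi^{-1}\mathrm{Im}f(i\lambda)$. The term $b$ comes from a
bounded path in the closed upper half-plane. It is therefore entire, and each of its
derivatives is bounded on $[0,\infty)$. In particular, each derivative of $R$ is
bounded on $[1/2,\infty)$. Under (A4) we enlarge $\omega_0$ so that $\varrho$ has
constant sign and $|\varrho(\lambda)|\asymp\lambda^{-2\alpha}$.

\subsubsection*{The predictive factors}

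For a compact operator $T$, let $\cN(\Lambda;T)$ be the number of its singular values
that exceed $e^{-\Lambda}$. Let $\cL$ be the Laplace transform on $L^2(\RR_+)$, which
is self-adjoint with norm $\sqrt\pi$. For a bounded function $\eta\ge0$, put
$H_\eta=\cL\eta\cL$. This operator has kernel
$\int e^{-\lambda(t+u)}\eta(\lambda)d\lambda$, and it increases with $\eta$.

If the singular values $\tau_j$ of $T$ satisfy $\cN(\Lambda;T)=O(\Lambda^2)$, then
$\sum_j\min(1,e^\Lambda\tau_j)=O(\Lambda^2)$. Hence
\begin{equation}\label{eq:logs}
\sum_j\log(1+e^\Lambda\tau_j)+O(\Lambda^2)=\sum_j\log_+(e^\Lambda\tau_j)
=\int_{-\infty}^\Lambda\cN(x;T)\,dx .
\end{equation}

\begin{lemma}\label{lem:hankel}
Let $a>0$. If $\eta(\lambda)\asymp\lambda^{-a}$ on $(\omega_0,\infty)$ and $\eta=0$
elsewhere, then $\cN(\Lambda;H_\eta)\sim\Lambda^2/(2\pi^2a)$ as $\Lambda\to\infty$.
\end{lemma}

\pf{} By monotonicity and a dilation we may take
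$\eta=\lambda^{-a}\one\{\lambda>1\}$. Put $V(x)=-\log|\tanh(x/2)|$, so that $V\ge0$
and $\int_\RR V=\pi^2/2$.

For the upper bound, suppose that $\cL g$ vanishes at distinct points
$e^{x_1},\ldots,e^{x_k}$. In the Hardy space of the right half-plane it factors as
$\cL g=B\,\cL\tilde g$, where $B(\lambda)=\prod_i(\lambda-e^{x_i})/(\lambda+e^{x_i})$
and $\|\tilde g\|_2=\|g\|_2$. By the min--max principle, the $(k+1)$-th eigenvalue of
$H_\eta$ is at most
$$\pi\sup_{\lambda>1}\eta(\lambda)B(\lambda)^2
=\pi\sup_{x>0}\exp\Big\{-ax-2\sum_iV(x-x_i)\Big\}.$$
Fix $\vartheta\in(0,1)$. Take a $C^1$ function $V_0$, supported in some $[-A,A]$, with
$0\le V_0\le V$ and $\int V_0=\vartheta\pi^2/2$. Let
$\rho(y)=\pi^{-2}(\Lambda+aA-ay)_+$ for $y\ge-A$, and define the $x_i$ by
$\int_{-A}^{x_i}\rho=i$. There are at most $(\Lambda+2aA)^2/(2\pi^2a)$ such points.
Their counting function is within $1$ of the primitive of $\rho$. So, for $x>0$,
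$$2\sum_iV(x-x_i)\ge2\int V_0(x-y)\rho(y)\,dy-2\|V_0'\|_1
\ge\vartheta(\Lambda-ax)_+-2\|V_0'\|_1 .$$
The eigenvalue is thus $O(e^{-\vartheta\Lambda})$. Letting $\vartheta\to1$ gives
$\limsup\Lambda^{-2}\cN(\Lambda;H_\eta)\le1/(2\pi^2a)$.

For the lower bound, note that $H_\eta$ has the same nonzero eigenvalues as
$\eta^{1/2}\cL^2\eta^{1/2}$. In the variable $x=\log\lambda$, this operator has kernel
$e^{-a(x+y)/2}/\{2\cosh((x-y)/2)\}$ on $\RR_+^2$. All terms of its Fredholm expansion
are nonnegative. Cauchy's determinant formula therefore gives, for each $k$,
$$\det(I+e^\Lambda H_\eta)\ge\frac{e^{k\Lambda}}{2^kk!}\int_{\RR_+^k}
\exp\Big\{-a\sum_ix_i-\sum_{i\ne j}V(x_i-x_j)\Big\}dx .$$
Take $k=\lfloor\Lambda^2/(2\pi^2a)\rfloor$. Let $p(x)=(2a/\Lambda)(1-ax/\Lambda)_+$,
a probability density on $\RR_+$ that is at most $1$ for large $\Lambda$. Insert the
factor $\prod_ip(x_i)$ in the integral and apply Jensen's inequality. We have
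$ak\int xp(x)dx=k\Lambda/3$ and, by Young's inequality,
$$k^2\iint V(x-y)p(x)p(y)\,dx\,dy\le k^2\,\frac{\pi^2}2\,\frac{4a}{3\Lambda}
\le\frac{k\Lambda}3 .$$
Hence $\log\det(I+e^\Lambda H_\eta)\ge k\Lambda/3-O(k\log k)$. With (\ref{eq:logs})
and the upper bound, this shows that
$\int_{-\infty}^\Lambda\cN(x;H_\eta)dx\sim\Lambda^3/(6\pi^2a)$. The lemma follows
because $\cN$ is nondecreasing. \epf

\pf{ of Theorem~\ref{th:spec}} For $g\in L^2[0,1]$, the function
$$Tg(u)=\int_0^1R(t+u)g(t)\,dt$$
is the covariance of $\langle g,Z_2\rangle$ with $Z_1(1-u)$. Hence
$\Var\langle g,m(Z_1)\rangle\asymp\|Tg\|^2_{H^\alpha(0,1)}$. The $\sigma_k$ are thus
comparable to the singular values of $T:L^2[0,1]\to H^\alpha(0,1)$.

We use the following consequence of the min--max principle. If
$\|Sg\|\le C\sum_{i=1}^3\|S_ig\|$ for all $g$, then
$\cN(\Lambda;S)\le\sum_i\cN(\Lambda+\log(3C);S_i)$. Call an operator {\em small} if its
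counting function is $o(\Lambda^2)$. The operator with kernel $b(t+u)$ is small, because
the Taylor polynomial of $b$ of degree $k$ gives an approximation of rank $k+1$ and
error $O(e^{-k})$. We may therefore replace $T$ by the operator $T_0$ with kernel
$R_0(t+u)$.

Let $T_\infty:L^2(\RR_+)\to H^\alpha(\RR_+)$ also have kernel $R_0(t+u)$. By the
Paley--Wiener theorem,
$$v\longmapsto\frac1{\Gamma(\alpha)}\int_0^\infty y^{\alpha-1}e^{-y}v(\cdot+y)\,dy$$
is an isometry from $L^2(\RR_+)$ onto $H^\alpha(\RR_+)$. It maps $e^{-\lambda u}$ to
$(1+\lambda)^{-\alpha}e^{-\lambda u}$. So $T_\infty$ has the singular values of
$H_\eta$, with $\eta=(1+\lambda)^\alpha|\varrho|\asymp\lambda^{-\alpha}$ on
$(\omega_0,\infty)$. In the same way, the operator $T_1$ with kernel $R_0(t+u+1/2)$
corresponds to $\eta e^{-\lambda/2}$. This function is $O(\lambda^{-a})$ for every $a$,
so $T_1$ is small by Lemma~\ref{lem:hankel}.

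Restriction gives $\cN(\Lambda;T_0)\le\cN(\Lambda;T_\infty)$. Conversely, put
$g_0=g\one_{[0,1]}$. A partition of unity gives
$$\|T_\infty g\|_{H^\alpha(\RR_+)}\le C\|T_0g_0\|_{H^\alpha(0,1)}
+C\|T_\infty g_0\|_{H^\alpha(1/2,\infty)}+\|T_\infty(g-g_0)\|_{H^\alpha(\RR_+)} .$$
The last two maps are compositions of $T_1$ with contractions, so they are small. It
follows that
\begin{equation}\label{eq:count}
\#\{k:\sigma_k>e^{-\Lambda}\}\sim\frac{\Lambda^2}{2\pi^2\alpha},\qquad
\frac12\sum_k\log_+(e^\Lambda\sigma_k)\sim\frac{\Lambda^3}{12\pi^2\alpha}.
\end{equation}
Since $2\alpha=2s+1$, the first relation is the theorem. \epf

\subsubsection*{Auxiliary results on kernel predictors}

From now on $n$ is large, $\ell=\lceil\log^2n\rceil$ and $N=n-\ell$. A quantity is
{\em negligible} if it is $O(n^{-k})$ for every $k$. We write $A\preceq B$ if
$A\le C\ell^CB+Cn^{-c}$. The constants $C,c>0$ never depend on $n$, $K$, $r$, a curve
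$z$ or a factor index $j$.

Put $M=\max_{i\le n}\|Z_i\|$, so that $\|\widehat Z\|\le M$. By Gaussian tail bounds,
$\EE(M^k;M>\ell)$ is negligible for each $k\ge0$. The same holds with $\|m(Z_1)\|$ or
$|\xi_j(Z_1)|$ in place of $M$. Assumption (A3) and the Cauchy--Schwarz inequality give
two further facts.
\begin{itemize}
\item[(F1)] Consider a function of $(Z_1,\ldots,Z_{N+1})$ and $Z_n$. Replacing $Z_n$ by
an independent copy changes its mean negligibly, provided that its second moment is
polynomially bounded in both cases.
\item[(F2)] If $Y_i=F(Z_i,Z_{i+1})$ is real or $L^2$-valued and
$\|Y_i\|\le n(1+\|Z_{i+1}\|)$, then
$\EE\|\sum_{i\le N}(Y_i-\EE Y_i)\|^2\le3\ell N\,\EE\|Y_1\|^2$, up to a negligible term.
\end{itemize}
The first lemma gives all our upper bounds. It does not use (A4).

\begin{lemma}\label{lem:up}
Let $K\le1$, $p(z)=\EE K(Z_1,z)$ and $m_K(z)=\EE\{K(Z_1,z)m(Z_1)\}/p(z)$. Fix
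$\gamma>0$, and suppose that $p\ge n^{\gamma-1}$ on a Borel set $G$. Then
$$\cR_n(K,1/n)^2\preceq\EE\big(\|m_K(Z_1)-m(Z_1)\|^2;\,Z_1\in G\big)
+\PP(Z_1\notin G)^{1/2}.$$
\end{lemma}

\pf{} Fix $z\in G$, and note that $\|m_K(z)\|\le2\ell$. The sums
$S=\sum_{i\le N}K(Z_i,z)$ and $S'=\sum_{i\le N}K(Z_i,z)\{Z_{i+1}-m_K(z)\}$ have means
$Np$ and $0$. By (F2), their variances are at most $C\ell^3Np$. Hence $S\ge Np/2$ and
$\|S'\|\le(Np)^{3/4}$ outside an event of probability $O(n^{-c})$. By (F1), this stays
true for $z=Z_n$ on $\{Z_n\in G\}$.

When $M\le\ell$, the indices $i>N$ and the term $r$ add at most $C\ell^2$ to the
numerator of $\widehat Z-m_K(Z_n)$, and they increase its denominator. So
$\|\widehat Z-m_K(Z_n)\|\le Cn^{-\gamma/4}$. On the exceptional events, and on
$\{Z_n\notin G\}$, use $\|\widehat Z\|\le M$ and the Cauchy--Schwarz inequality. \epf

For the lower bounds, fix an integer $q\ge1$, on which constants may depend. Let $K$ and
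$r$ be arbitrary, and put
$$\eps=\cR_n(K,r),\qquad\bar\eps=\eps^{q/(q+1)} .$$
We may assume that $\eps\le1$, so that $\eps\le\bar\eps$. We first show that an accurate
predictor has no large weight.

\begin{lemma}\label{lem:weight}
The weight $w^*=\max_{i\le n-2}w_i$ satisfies $\EE w^*\le C\bar\eps$.
\end{lemma}

\pf{} Write $K_j=K(Z_j,Z_n)$ and
$$S=\Big(r+\sum_jK_j\Big)\{\widehat Z-m(Z_n)\}=\sum_jK_j\{Z_{j+1}-m(Z_n)\}-r\,m(Z_n).$$
Take orthonormal $\psi_0,\ldots,\psi_q\in C_c^\infty(0,1)$, and fix $i\le n-2$. The
functions $\psi_l(\cdot-i)$ lie in the Cameron--Martin space. Hence
$X=X^\perp+\sum_l\eta_l\psi_l(\cdot-i)$, where the Gaussian vector $(\eta_l)$ is
independent of $X^\perp$. Its covariance is nonsingular and does not depend on $i$.
Every segment other than $Z_{i+1}$ is a function of $X^\perp$. Therefore
$$S=S_0+K_i\sum_l\eta_l\psi_l+K_{i+1}\{Z_{i+2}-m(Z_n)\},$$
where $S_0$, $K_i$ and $Z_{i+2}-m(Z_n)$ are functions of $X^\perp$.

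Project $S$ on a $q$-dimensional subspace of $\mathrm{span}(\psi_l)$ orthogonal to
$Z_{i+2}-m(Z_n)$. This removes the term containing $K_{i+1}$. The projection of
$\sum_l\eta_l\psi_l$ has a bounded density, so
$\PP(\|S\|<\theta K_i\mid X^\perp)\le C\theta^q$ for all $\theta>0$.

Let $A_i$ be the event that $i$ is the first maximizer of $K_j$ among the indices
$j\le n-2$ of the same parity as $i$. It is determined by $X^\perp$, and
$\sum_i\PP(A_i)=2$. Summing over $i$ gives
$\PP(\|\widehat Z-m(Z_n)\|<\theta w^*)\le2C\theta^q$. Thus
$\EE w^*\le\eps/\theta+2C\theta^q$, and we take $\theta=\eps^{1/(q+1)}$. \epf

This argument does not reach $w_{n-1}$, which multiplies $Z_n$ itself. We control that
weight with a test function separating $Z_n$ from the earlier segments.

\begin{lemma}\label{lem:test}
Let $F\subset L^2[0,1]$ be a subspace of dimension at most $2\ell$. There is a function
$\Psi=\Psi(Z_n)\in C_c^\infty(0,1)$, with $\Psi\perp F$ and $\|\Psi\|_{C^1}\le\ell^{C}$,
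such that outside an event of negligible probability
$$\langle\Psi,Z_n\rangle\ge1,\qquad\max_{i<n}|\langle\Psi,Z_i\rangle|\le0.1 .$$
\end{lemma}

\pf{} Fix an integer $p>\alpha$ and a nonzero $\chi\in C_c^\infty(0,1)$. Let $E$ be the
span of the $3\ell$ functions $\chi^{(p)}(9\ell t-j)$, $3\ell\le j<6\ell$. Their supports
are disjoint and lie in $[1/3,2/3]$. For $g\in E$ we have
$\|g\|_{C^1}\le C\ell^{3/2}\|g\|$ and $\|g\|_{H^\alpha}\le C\ell^\alpha\|g\|$. By duality,
$$\Var\langle g,Z_1\rangle\ge c\|g\|_{H^{-\alpha}}^2\ge c\ell^{-2\alpha}\|g\|^2 .$$
For $i<n$, integrate by parts $p$ times in each variable. Since $R^{(2p)}$ is bounded on
$[1/2,\infty)$, the covariance of $\langle g,Z_n\rangle$ and $\langle g,Z_i\rangle$ is
$O(\ell^{-2p}\|g\|^2)$. Their correlation thus tends to zero, uniformly in $g$ and $i$.

Choose $g_1,\ldots,g_\ell\in E\cap F^\perp$ such that
$\zeta_i=(\langle g_l,Z_i\rangle)_{l\le\ell}$ is standard normal in $\RR^\ell$. Put
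$\Psi=(2/\ell)\sum_l\zeta_{n,l}\,g_l$ if $|\zeta_n|^2\le2\ell$, and $\Psi=0$ otherwise. In
the first case $\langle\Psi,Z_i\rangle=(2/\ell)\,\zeta_n\cdot\zeta_i$. This quadratic form
has mean $2$ for $i=n$ and mean $o(1)$ for $i<n$. The covariance of $(\zeta_n,\zeta_i)$
has norm at most $2$. By Bernstein's inequality for Gaussian quadratic forms, a deviation
of $0.05$ from the mean has probability at most $2e^{-c\ell}$. A union bound over $i$
finishes the proof. \epf

We now define a population version of the predictor. Since $K$ need not be integrable, we
first saturate it. For $z\in C[0,1]$, let $\tau=\tau(z)>0$ be the unique solution of
\begin{equation}\label{eq:tau}
u_0+N\,\EE u_1=1,\qquad\mbox{where}\quad u_0=\frac r\tau,\qquad
u_i=\frac{K(Z_i,z)}{K(Z_i,z)+\tau}\quad(1\le i\le N).
\end{equation}
The formula $Q_z(Y)=N\EE(u_1Y)$ defines a measure of mass $1-u_0$, with density at most
$N$. Writing $\xi_j$ for $\xi_j(Z_1)$ under $Q_z$, put
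$$\kappa(z)=Q_z(u_1),\qquad\mu_j(z)=Q_z(\xi_j),\qquad
\mu(z)=Q_z(Z_2)=\sum_j\sigma_j\mu_j(z)e_j .$$
Then $0\le\kappa<1$. Let $Y$ be a standard normal linear combination of the $\xi_j$, and
let $t=Q_z(Y)$. Jensen's inequality, with the missing mass $u_0$ placed at $Y=0$, gives
$e^{t^2}\le u_0+Ne^{t^2/2}\le ne^{t^2/2}$. Hence
\begin{equation}\label{eq:ball}
\sum_j\mu_j(z)^2\le2\log n .
\end{equation}
Let $\widetilde Z(z)$ be the predictor (\ref{eq:pred}) with $Z_n$ replaced by $z$ and both
sums restricted to $i\le N$. Let $\tilde w(z)$ be its largest weight.

\begin{lemma}\label{lem:pop}
For every $z$, we have $\kappa(z)\preceq\EE\tilde w(z)$ and
$\|\EE\widetilde Z(z)-\mu(z)\|\preceq\kappa(z)$.
\end{lemma}

\pf{} Put $U=\sum_{i=0}^Nu_i$ and $U_2=\sum_{i=1}^Nu_i^2$. Then $\EE U=1$ and
$\EE U_2=\kappa$. By (F2), $\Var U\le3\ell\kappa$ up to a negligible term.

The curve $\widetilde Z$ is an average of $0,Z_2,\ldots,Z_{N+1}$, with masses proportional
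to $u_0$ and to the $u_i/(1-u_i)$. Hence $\tilde w\ge\max_{i\ge1}u_i/U$, and so
$U_2\le\tilde wU^2$. On $\{U>A\}$, with $A\ge2$, we have $U_2\le U\le4(U-1)^2/A$. Therefore
$$\kappa\le A^2\,\EE\tilde w+4A^{-1}\Var U .$$
Taking $A=24\ell$ proves the first claim.

Next put $S=\sum_{i=1}^Nu_iZ_{i+1}$, so that $\EE S=\mu$. The masses of $\widetilde Z$
exceed the $u_i$ by a total of $U'=\sum_{i\ge1}u_i^2/(1-u_i)$. Thus
$$\|\widetilde Z-S/U\|\le\frac{2MU'}{U+U'}\le8M\{U_2+(U-1)^2\}.$$
The last inequality is direct when $U\ge1/2$ and $\max_{i\ge1}u_i\le1/2$. In the other
cases the term in braces is at least $1/4$. Moreover,
$$S/U=S+(1-U)S+(1-U)^2S/U,\qquad\|S/U\|\le M .$$
It follows that
$$\|\EE\widetilde Z-\mu\|\le9\,\EE\big[M\{U_2+(U-1)^2\}\big]
+\big(\Var U\cdot\EE\|S-\mu\|^2\big)^{1/2}.$$
Truncating $M$ at $\ell$ and using (F2), both terms are $\preceq\kappa$. \epf

\begin{lemma}\label{lem:main}
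We have $\EE\kappa(Z_n)\preceq\bar\eps$ and $\EE\|\mu(Z_n)-m(Z_n)\|\preceq\bar\eps$.
\end{lemma}

\pf{} Evaluate $\widetilde Z$, $\tilde w$, $\kappa$, $\mu$ and $m$ at $Z_n$. By
Lemma~\ref{lem:pop} and (F1),
\begin{equation}\label{eq:dec}
\EE\kappa\preceq\EE\tilde w,\qquad
|\EE\langle g(Z_n),\widetilde Z-\mu\rangle|\preceq\EE\kappa
\quad\mbox{whenever }\|g(\cdot)\|\le1 .
\end{equation}
Put $B=\sum_{i>N}w_i$. Then
\begin{equation}\label{eq:near}
\widehat Z-\widetilde Z=\sum_{i>N}w_i(Z_{i+1}-\widetilde Z),\qquad
(1-B)\tilde w\le w^*,\qquad B-w_{n-1}\le\ell w^* .
\end{equation}
Take $\Psi$ from Lemma~\ref{lem:test}, with $F=\mathrm{span}(e_1,\ldots,e_\ell)$.
Theorem~\ref{th:spec} gives $\sum_{j>\ell}\sigma_j=O(n^{-c})$. With (\ref{eq:ball}), this
shows that $\EE|\langle\Psi,m\rangle|$ and $\EE|\langle\Psi,\mu\rangle|$ are $O(n^{-c})$.
By Lemma~\ref{lem:weight}, the variable $Y=|\langle\Psi,\widehat Z\rangle|+2\ell w^*$
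therefore satisfies $\EE Y\preceq\bar\eps$.

Outside an event of negligible probability we have
$|\langle\Psi,\widetilde Z\rangle|\le0.1$ and, by (\ref{eq:near}),
$\langle\Psi,\widehat Z-\widetilde Z\rangle\ge0.9w_{n-1}-0.2(B-w_{n-1})$. Hence
\begin{equation}\label{eq:B}
0.9B\le Y-\langle\Psi,\widetilde Z\rangle\le Y+0.1 .
\end{equation}
In particular $\PP(B>1/2)\preceq\bar\eps$, and so
$$\EE\kappa\preceq\EE\tilde w\le2\EE w^*+\PP(B>1/2)\preceq\bar\eps .$$
Now (\ref{eq:dec}) yields $|\EE\langle\Psi,\widetilde Z\rangle|\preceq\bar\eps$. Taking
expectations in the first inequality of (\ref{eq:B}) gives $\EE B\preceq\bar\eps$. Since
$\|\widehat Z-\widetilde Z\|\le2MB$, we obtain $\EE\|\widetilde Z-m\|\preceq\bar\eps$.
Finally, apply (\ref{eq:dec}) with $g$ the unit vector in the direction of $\mu-m$. \epf

So far the kernel was arbitrary. The next lemma is the only one that uses translation
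invariance. Put
$$v_j(z)=Q_z(\xi_j^2)-\mu_j^2=Q_z\{(\xi_j-\mu_j)^2\}+u_0\mu_j^2 .$$

\begin{lemma}\label{lem:stein}
If $K$ is a difference kernel, then
$\sigma_j\,\EE\{u_0(Z_n)+v_j(Z_n)\}\preceq\bar\eps$, uniformly in $j$.
\end{lemma}

\pf{} Let $\gamma_j=\EE\{\xi_j(Z_1)Z_1\}$. Then $Z_1-\xi_j\gamma_j$ is independent of
$\xi_j=\xi_j(Z_1)$. Let a prime denote the derivative with respect to $z$ in the direction
$\gamma_j$. For bounded Borel $F$, translating the normal density of $\xi_j$ gives
$$\{\EE F(Z_1-z)\}'=-\EE\{\xi_jF(Z_1-z)\},\qquad
\{\EE\,\xi_jF(Z_1-z)\}'=\EE\{(1-\xi_j^2)F(Z_1-z)\}.$$
The derivatives of $u_1$ and $u_0$ with respect to $\log\tau$ are $-u_1(1-u_1)$ and $-u_0$.
So the left side of (\ref{eq:tau}) has derivative $-(1-\kappa)<0$ in $\log\tau$. By the
implicit function theorem, $\tau$ is smooth in the direction $\gamma_j$, with
$(\log\tau)'=-\mu_j/(1-\kappa)$. The chain rule now gives
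\begin{align*}
\mu_j'&=1-u_0-v_j+\frac{\mu_j\{\kappa\mu_j-Q_z(u_1\xi_j)\}}{1-\kappa},\\
\kappa'&=-Q_z(u_1\xi_j)+\frac{2\mu_j\,Q_z\{u_1(1-u_1)\}}{1-\kappa}.
\end{align*}
Truncating $\xi_j$ at $\ell$ shows that $Q_z(\xi_j^2)\preceq1$ and
$Q_z(u_1|\xi_j|)\preceq\kappa$. The Cauchy--Schwarz inequality gives
$Q_z\{u_1(1-u_1)\}\le\kappa(1-\kappa)$. Hence $G=(1-\kappa)\mu_j$ and $G'$ are bounded, and
$$|G'-(1-u_0-v_j)|\preceq\kappa .$$
Gaussian integration by parts gives $\EE G'(Z_n)=\EE\{\xi_j(Z_n)G(Z_n)\}$. Evaluating all
functions at $Z_n$, we conclude that
$$\EE(u_0+v_j)\preceq|\EE\{\xi_j(\xi_j-\mu_j)\}|+\EE\kappa .$$
Multiply by $\sigma_j$, note that $\sigma_j(\xi_j-\mu_j)=\langle e_j,m-\mu\rangle$, truncate
$\xi_j$ at $\ell$, and apply Lemma~\ref{lem:main}. \epf

\subsubsection*{Proofs of the rates}

\pf{ of Theorem~\ref{th:wav}} Take $\Psi$ from Lemma~\ref{lem:test}, with $F$ the scaling
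space of level $j_0$. Let $C_1$ be such that $\|\Psi\|_{C^1}\le\ell^{C_1}$, and put
$A=C_1+2$. There are three cases.

{\em Case 1: $2^J<\ell^A$.} Let $\varphi$ be the scaling function. Choose
$\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$ and $\int_{-1}^0\chi(t)\varphi(t-k)dt=0$ for all
integers $k$. This is possible because only finitely many conditions are involved, and
evaluation at $0$ is not continuous on $L^2$. Let $g$ be the function $\chi(2^J(\cdot-n))$,
divided by its Cameron--Martin norm. Then $g(n)\ge c2^{-sJ}$, and $X=X^\perp+\eta g$ with
$\eta$ standard normal and independent of $X^\perp$.

On the last segment, $g$ is orthogonal to the scaling space of level $J$. So the weights do
not depend on $\eta$, and neither does $\widehat Z(t)$ for $t\le1/2$. Also,
$\EE\{m(Z_n)(t)-X(n)\}^2\le\EE\{X(n+t)-X(n)\}^2\le Ct^{2c}$. Thus, for $t\le1/2$,
$$\big[\EE\{\widehat Z(t)-m(Z_n)(t)\}^2\big]^{1/2}\ge\EE\{\eta\,m(Z_n)(t)\}\ge g(n)-Ct^c .$$
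Integrating near $t=0$ gives $\eps\ge c2^{-CJ}\ge\ell^{-C}$.

{\em Case 2: $2^J\ge\ell^A$ and $h\le\ell^{-A}$.} Since $d_j(\Psi)\le C2^{-j}\ell^{C_1}$,
outside an event of negligible probability we have, for all $i<n$,
$$0.9\le\langle\Psi,Z_n-Z_i\rangle\le C\ell^{C_1}\{D_J(Z_n-Z_i)+2^{-J}\ell\}.$$
Hence $D_J(Z_n-Z_i)\ge c\ell^{-C_1}$ and $\sum_iw_i\le n^2e^{-c\ell^4}$. So $\widehat Z\to0$
in probability, and $\eps$ is bounded away from zero.

{\em Case 3: $h>\ell^{-A}$.} Fix $z$ with $\|z\|\le\ell$, and let $\partial$ denote the
derivative with respect to $Z_1$ in the direction $\gamma_1$. Since $D_J$ is a seminorm with
$D_J\le C\|\cdot\|$, we have $|\partial\log u_1|\le C\ell^{2A}\|Z_1-z\|$. Gaussian integration
by parts and the Cauchy--Schwarz inequality give
$$1-u_0=Q_z\{(\xi_1-\mu_1)(\xi_1-\partial\log u_1)\}\le C\ell^{2A+1}v_1^{1/2}.$$
Thus $u_0+v_1\ge c\ell^{-4A-2}$. Lemma~\ref{lem:stein}, with $q=j=1$, yields
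$\eps\ge\ell^{-C}$. \epf

\pf{ of Theorem~\ref{th:diff}} Put $\Lambda_n=(12\pi^2\alpha\log n)^{1/3}$, which is the
exponent in the theorem.

For the upper bound, fix $\vartheta\in(0,1)$. Let $\Lambda=\vartheta\Lambda_n$,
$h^2=e^{-\Lambda}$ and $a_j=\sigma_j/(\sigma_j+h^2)$, so that $\sum_ja_j=O(\Lambda^2)$. For
$K=K_h^*$, Gaussian integration gives
$$p(z)=\prod_j(1+e^\Lambda\sigma_j)^{-1/2}\exp\Big\{-\frac12\sum_ja_j\xi_j(z)^2\Big\},\qquad
m_K(z)=\sum_ja_j\sigma_j\xi_j(z)e_j .$$
We have $\EE\exp\{\frac14\sum_ja_j\xi_j(Z_1)^2\}\le\exp(\frac12\sum_ja_j)$. So, for large $C$,
the set $G=\{\sum_ja_j\xi_j^2\le C\Lambda^2\}$ has $\PP(Z_1\notin G)\le e^{-\Lambda^2}$. By
(\ref{eq:logs}) and (\ref{eq:count}), $p\ge n^{-\vartheta^3-o(1)}$ on $G$. Finally,
$$\EE\|m_K(Z_1)-m(Z_1)\|^2=h^4\sum_ja_j^2\le C\Lambda^2e^{-2\Lambda}.$$
Lemma~\ref{lem:up} gives $\cR_n(K^*_h,1/n)\le\exp\{-(\vartheta-o(1))\Lambda_n\}$. Now let
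$\vartheta$ tend to $1$ sufficiently slowly.

For the lower bound, Lemma~\ref{lem:stein} provides $\delta=C\ell^C\bar\eps+Cn^{-c}$ such that
$\sigma_j\EE(u_0+v_j)\le\delta$ for all $j$. We claim that
$\delta\ge\exp\{-(1+o(1))\Lambda_n\}$, uniformly in $K$ and $r$. We may assume that
$\delta\le\sigma_1/16$. Let $k=\#\{j:\sigma_j>\delta\}$. By Markov's inequality, some $z$
satisfies both $u_0\le1/4$ and $\sum_{j\le k}\sigma_jv_j\le2k\delta$. For this $z$, consider the
event
$$\mathcal E=\Big\{\sum_{j\le k}\sigma_j\{\xi_j(Z_1)-\mu_j(z)\}^2\le8k\delta\Big\}.$$
Markov's inequality again gives $Q_z(\mathcal E)\ge3/4-1/4=1/2$. On the other hand,
$Q_z(\mathcal E)\le n\PP(\mathcal E)$. Bounding the normal density by its maximum, and using the
volume of an ellipsoid,
$$\PP(\mathcal E)\le(8e)^{k/2}\prod_{j\le k}(\delta/\sigma_j)^{1/2}.$$
Therefore $\frac12\sum_j\log_+(\sigma_j/\delta)\le\log(2n)+Ck$, and (\ref{eq:count}) proves the
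claim. Since $\log\ell=o(\Lambda_n)$ and $\Lambda_n=o(\log n)$, it follows that
$$\eps\ge\exp\{-(1+1/q+o(1))\Lambda_n\}.$$
As $q$ is arbitrary, the theorem is proved. \epf

\pf{ of Theorem~\ref{th:all}} Fix $\eta\in(0,1)$. For the upper bound, take $K=K_k^{**}$ with
$k=\lfloor(2-2\eta)\log n\rfloor$, and write $y=\xi(z)$. Weighted by $K(Z_1,z)$, the vector
$\xi(Z_1)$ has the normal law with mean $y$ and identity covariance, conditioned on a slab that
is symmetric about $y$. The other factors keep their law. Hence
$$m_K(z)=\sum_{j\le k}\sigma_j\xi_j(z)e_j,\qquad
p(z)=e^{-1-|y|^2/2}\,\PP\big(|y|\,|\xi_1(Z_1)|\le1\big).$$
Let $G=\{|y|^2\le(2-\eta)\log n\}$. Then $p\ge n^{\eta/3-1}$ on $G$, and
$\PP(Z_1\notin G)=O(n^{-c})$ by the chi-squared tail bound. Lemma~\ref{lem:up} gives
$\cR_n(K,1/n)^2\preceq\sum_{j>k}\sigma_j^2$. Apply Theorem~\ref{th:spec}, and let $\eta$ tend to
$0$ sufficiently slowly.

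For the lower bound, take $k=\lceil(2+\eta)\log n\rceil$. With probability tending to one,
$|\xi(Z_n)|\ge\sqrt{2\log n}+1$. On this event, (\ref{eq:ball}) implies that
$\|m(Z_n)-\mu(Z_n)\|\ge\sigma_k$. Lemma~\ref{lem:main} thus gives $\sigma_k\preceq\bar\eps$. By
Theorem~\ref{th:spec},
$$\eps\ge\exp\Big\{-(1+1/q+o(1))\,\pi\sqrt{(2+\eta)(2s+1)\log n}\Big\},$$
uniformly in $K$ and $r$. Let $q\to\infty$ and $\eta\to0$. \epf

\pf{ of Corollary~\ref{cor:mat}} Assumption (A1) is clear, and (A2) holds with
$\omega_0=2\omega_1$. For (A3), let $\rho_j$ be the canonical correlations between
$(X(t);t\le0)$ and $(X(t);t\ge k)$. Then $\sum_j\rho_j^2$ is the squared norm of
$(t,u)\mapsto R(k+t+u)$ in the tensor product of the two Cameron--Martin spaces. This norm is at
most a constant times the norm in $H^p(\RR_+)\otimes H^p(\RR_+)$, for an integer $p\ge\alpha$.
It is $O(e^{-ck})$, because the Mat\'ern covariance and its derivatives decay exponentially. The
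mutual information $-\frac12\sum_j\log(1-\rho_j^2)$ is therefore $O(e^{-ck})$ for large $k$, and
Pinsker's inequality gives (A3). This settles the case where $\alpha$ is not an integer.

If $\alpha$ is an integer, then for $t\ge0$ the function $R(t)$ is $e^{-\omega_1t}$ times a
polynomial of degree $\alpha-1$. So the kernel $R(t+u)$ has rank at most $\alpha$, and
(\ref{eq:kl}) has $d\le\alpha$ terms. Take $h^2=n^{-1/(2d)}$ and
$G=\{\sum_{j\le d}\xi_j^2\le\log n\}$. The formulas for $p$ and $m_K$ in the proof of
Theorem~\ref{th:diff} give $p\ge cn^{-3/4}$ on $G$ and
$\EE\|m_K(Z_1)-m(Z_1)\|^2\le dh^4$. Since $\PP(Z_1\notin G)=O(n^{-c})$, Lemma~\ref{lem:up}
completes the proof. \epf

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small

\item Antoniadis, A., Paparoditis, E. \& Sapatinas, T. (2005). A functional wavelet-kernel
approach for continuous-time prediction. arXiv:math/0505172.

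\item Bayer, C. \& Breneis, S. (2023). Markovian approximations of stochastic Volterra equations
with the fractional kernel. {\em Quant. Finance}, {\bf 23}, 53--70.

\item Chatterjee, S. \& Diaconis, P. (2018). The sample size required in importance sampling.
{\em Ann. Appl. Probab.}, {\bf 28}, 1099--1135.

\item Ferraty, F. \& Vieu, P. (2006). {\em Nonparametric Functional Data Analysis}. New York:
Springer.

\item Goodman, V. (1988). Characteristics of normal samples. {\em Ann. Probab.}, {\bf 16},
1281--1290.

\item Hong, S.Y. \& Linton, O. (2020). Nonparametric estimation of infinite order regression and
its application to the risk-return tradeoff. {\em J. Econometrics}, {\bf 219}, 389--424.

\item Kargin, V. \& Onatski, A. (2008). Curve forecasting by functional autoregression.
{\em J. Multivariate Anal.}, {\bf 99}, 2508--2526.

\item Mammen, E. \& Marron, J.S. (1997). Mass recentred kernel smoothers. {\em Biometrika},
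{\bf 84}, 765--777.

\item Mas, A. (2012). Lower bound in regression for functional data by representation of small
ball probabilities. {\em Electron. J. Stat.}, {\bf 6}, 1745--1778.

\item Masry, E. (2005). Nonparametric regression estimation for dependent functional data:
asymptotic normality. {\em Stochastic Process. Appl.}, {\bf 115}, 155--177.

\item Meister, A. (2016). Optimal classification and nonparametric regression for functional
data. {\em Bernoulli}, {\bf 22}, 1729--1744.

\item Newman, D.J. (1964). Rational approximation to $|x|$. {\em Michigan Math. J.}, {\bf 11},
11--14.

\item Noh, Y.-K., Sugiyama, M., Kim, K.-E., Park, F.C. \& Lee, D.D. (2017). Generative local
metric learning for kernel regression. {\em Advances in Neural Information Processing Systems},
{\bf 30}.

\item Stahl, H. (2003). Best uniform rational approximation of $x^\alpha$ on $[0,1]$.
{\em Acta Math.}, {\bf 190}, 241--306.

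\item Widom, H. (1966). Hankel matrices. {\em Trans. Amer. Math. Soc.}, {\bf 121}, 1--35.

\item Zhao, Z. \& Giannakis, D. (2016). Analog forecasting with dynamics-adapted kernels.
{\em Nonlinearity}, {\bf 29}, 2888--2939.

\end{list}

\end{document}
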